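# Auctioning Random Generation for Profit when the Shortfall Penalty is Private

Claude

*Autonomous unpublished manuscript*

**Abstract.** A renewable generator sells its random output to $N$ risk-neutral load serving entities (LSEs) with i.i.d. types. A type is a value per unit together with a cost per unit of shortfall, called the penalty. Dakhil and Gupta gave an efficient auction for this market with public penalties. We ask how much profit that auction forgoes, and whether the answer changes when penalties are private. For types uniform on the triangle $0\le\text{value}<\text{penalty}\le\bar\pi$, one phantom bid makes the auction exactly profit maximizing for every $N$. For a continuous positive density on a compact convex set satisfying a nondegeneracy condition, we find how many more LSEs the efficient auction needs to match the optimal profit as $N\to\infty$. If the frontier of best types has a corner, it needs 12.5% more with public penalties and a vanishing fraction more with private ones. If the frontier is smooth and strictly curved, it needs about 7.58% more in both cases against Bayesian mechanisms. Against dominant strategy mechanisms with private penalties, the figure for a curved frontier lies strictly between zero and this value.

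## I. Introduction

A wind or solar producer that sells a day ahead promises energy it may not have. Dakhil and Gupta [1] proposed that it sell to flexible LSEs and compensate them for each undelivered unit. Their auction maximizes welfare and elicits the LSEs' values truthfully. They treat the penalties as known, and they bound the generator's profit from below.

A generator that owns the auction will want to know how far this profit is from the best possible. It will also rarely know what a shortfall costs each customer. Once that cost is private, profit maximization becomes an auction problem with many bidders and two-dimensional types.

We solve this problem exactly for the uniform prior on a triangle, and asymptotically for two broad classes of priors with convex support (Assumption 1). In a large market every reasonable auction earns nearly the whole surplus, so we measure the difference in participants. The table gives the limiting factor by which the efficient auction must enlarge its market to match the best mechanism of each kind.

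| Frontier of best types | Public penalty | Private penalty, Bayesian | Private penalty, dominant strategy |
|---|---|---|---|
| has a corner | $9/8$ | $1$ | $1$ |
| smooth, strictly curved | $\lambda^*$ | $\lambda^*$ | all limit points in $(1,\lambda^*)$ |

Here $\lambda^*=\frac12(5/3)^{3/2}=1.0758\ldots$. No entry depends on the distribution of generation or on the density of types.

The two rows differ for the following reason. Near a corner, all serious bidders compete for the same energy, so an LSE can hide a low penalty as easily as a high value. Along a curved frontier, LSEs with different penalties compete for energy of different reliability, and their choices reveal the penalties almost for free.

### A. Prior Work

*Selling random supply:* Reliability-differentiated service was studied by Chao and Wilson [2] and applied to wind by Bitar et al. [3]. Dahlin and Jain [4] give a VCG mechanism for unit-demand LSEs with private values and shortfall costs. Like [1], they maximize welfare.

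*Multidimensional optimal auctions:* Our upper bounds use Myerson's virtual values [5] along segments of the type space. This technique appears in Armstrong [6], Rochet and Choné [7], and Haghpanah and Hartline [8]. Kolesnikov et al. [9] prove strong duality with many bidders. Explicit optima are known for two-point values [10], [11] and for some two-bidder uniform problems [12]. Yao [10] separated Bayesian from dominant strategy revenue. The preprint [13] studies that gap for finitely many goods, and it also passes from a rescaled many-bidder limit to an exactly truthful finite auction. The bundling bonus in Appendix V is an idea of Jehiel, Meyer-ter-Vehn and Moldovanu [14].

*The value of competition:* Bulow and Klemperer [15] showed that one extra bidder outweighs optimal design for a single item with regular values. Eden et al. [16] extended the question to several items. With $m<N$ independent regular items, the worst-case answer is $\Theta(\sqrt{Nm})$ extra bidders [17], [18]. Sharp asymptotic constants are known for single-parameter multi-unit auctions [19].

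In the present market there is a continuum of goods whose values are tied together by two parameters, so these results do not apply. To our knowledge, the exact optimum and the constants above are new. The rates $N^{-1/2}$ and $N^{-2/3}$ that appear below are familiar from Rényi and Sulanke's work on random polygons [20].

### B. Organization of the Paper

Section II sets up the model. Section III gives the exactly optimal auction, and Section IV treats large markets. Section V evaluates an example and Section VI concludes. The longer proofs are in the appendices.

## II. Problem Formulation

The generation $w\ge0$ has distribution function $F$, a finite mean, and a density $f$ that is continuous and positive on $(0,\infty)$. LSE $i$ has type $\theta_i=(c_i,\pi_i)$ with $0\le c_i<\pi_i$. A contract for $x_i$ units followed by a shortfall $y_i$ is worth $c_ix_i-\pi_iy_i$ to it. Types are i.i.d. and independent of $w$, and all parties are risk neutral.

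A mechanism chooses $x$ from the reports, possibly at random, before $w$ is seen. It may commit to any shortfall rule with
$$0\le y_i\le x_i,\qquad \sum_i(x_i-y_i)\le w.$$
Write $\xi_i=(\mathbb E x_i,-\mathbb E y_i)$, and let $r_i$ be the expected payment net of compensation. These expectations are over $w$ and the mechanism's coins. The utility of LSE $i$ is $\theta_i\cdot\xi_i-r_i$, and the generator's profit is $\mathbb E\sum_ir_i$. We assume that $\xi_i$ and $r_i$ are integrable, also conditionally on each $\theta_i$.

### A. Key Questions

**Definition 1.** A mechanism is *dominant strategy* if truthful reporting is optimal and gives nonnegative utility whatever the other LSEs report. It is *Bayesian* if this holds in expectation over the others' truthful reports.

Let $R_N^{\rm dom}$ and $R_N^{\rm Bay}$ be the suprema of profit over these classes. Let $R_N^{\rm pub}$ be the Bayesian supremum when the generator observes the penalties, so that only $c_i$ can be misreported. Let $R_N^{\rm eff}$ be the profit of the efficient auction of [1].

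**Definition 2.** The *competition factor* of a benchmark $R_N$ is
$$\Lambda_N=\tfrac1N\min\{M:R^{\rm eff}_M\ge R_N\}.$$

We ask which mechanisms attain the benchmarks, and how $\Lambda_N$ behaves as $N$ grows.

### B. Solution Approach

We divide the output into units indexed by $t>0$, where unit $t$ is delivered when $w>t$. This unit fails with probability $\rho=F(t)$, so its worth to type $\theta$ is
$$v(\theta,\rho)=c-\pi\rho .$$
We label units by $\rho$. Their measure $\mu$ has the continuous positive density $m(\rho)=1/f(F^{-1}(\rho))$ on $(0,1)$, and $\mu(0,\rho)<\infty$ for $\rho<1$. Every assignment of units to LSEs is feasible.

The efficient auction gives each unit to the LSE with the highest positive $v(\theta_i,\rho)$. Its Myerson payment leaves LSE $i$ the utility
$$\int_0^{c_i}x_i(s,c_{-i})\,ds=\int\Big(v(\theta_i,\rho)-\max_{j\ne i}v(\theta_j,\rho)^+\Big)^+d\mu .$$
It is therefore a second-price auction of each unit, and it remains dominant strategy when penalties are private. Hence
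$$R_N^{\rm eff}\le R_N^{\rm dom}\le R_N^{\rm Bay}\le R_N^{\rm pub}.\tag{1}$$

## III. An Exactly Optimal Auction

**Theorem 1.** *Let types be uniform on $\{0\le c<\pi\le\bar\pi\}$. Add the phantom bid $(\bar\pi/3,\bar\pi/3)$ to the efficient auction, and leave the units it wins unsold. For every $N$, this dominant strategy auction maximizes profit among all Bayesian mechanisms. With $\bar F=1-F$, its profit is*
$$\bar\pi\int_0^\infty\bar F(t)\int_0^1\Big[1-\big(1-\tfrac49\bar F(t)s^2\big)^N\Big]ds\,dt.\tag{2}$$

The proof rests on two lemmas that we use throughout.

### A. Bounding the Surplus

For a list $\phi=(\phi_1,\ldots,\phi_N)$ of pairs, put $W(\phi)=\int\max_iv(\phi_i,\rho)^+d\mu$.

**Lemma 2.** *If each $\phi_i=(c_i,\pi_i)$ satisfies $c_i<\pi_i$, with either sign allowed, then every feasible allocation has $\sum_i\phi_i\cdot\xi_i\le W(\phi)$.*

**Proof:** Fix the coins. A pair with $\pi_i\le0$ contributes at most $(c_i-\pi_i)x_i\le0$ and can be dropped. Order the rest by decreasing $\pi_i$, and let $X_j=x_1+\cdots+x_j$. Feasibility gives
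$$\mathbb E\sum_{i\le j}y_i\ge\mathbb E(X_j-w)^+=\int_0^{X_j}F(t)\,dt.$$
Summation by parts yields $\sum_i\phi_i\cdot\xi_i\le\sum_i\int_{X_{i-1}}^{X_i}(c_i-\pi_iF(t))\,dt\le W(\phi)$. ∎

### B. Virtual Types

Partition part of the type space into segments $\theta=\theta^0-se$, $0<s\le S$, that are parallel or issue from a common point. Let the conditional density of $s$ on a segment be proportional to $\ell(s)$. Define the *virtual type*
$$\phi(\theta)=\theta-\frac{\int_0^s\ell}{\ell(s)}\,e$$
on the segments, and $\phi(\theta)=\theta$ elsewhere. We also allow several disjoint parts of this kind. In all our applications $\phi$ is bounded. We write $\phi_i=\phi(\theta_i)$.

**Lemma 3.** *If a mechanism gives nonnegative interim utility and deters misreports within each segment, then*
$$\text{profit}\le\mathbb E\sum_i\phi_i\cdot\xi_i\le\mathbb E\,W(\phi).$$
*The first inequality is an equality if the segments cover the type space up to a null set and interim utility vanishes at $s=S$.*

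**Proof:** Let $U$ and $\bar\xi$ be an LSE's interim utility and allocation. The envelope formula gives $U(s)=U(S)+\int_s^Se\cdot\bar\xi$. By Fubini's theorem and $U\ge0$, we have $\mathbb EU\ge\mathbb E[(\theta-\phi(\theta))\cdot\bar\xi]$, with equality in the stated case. The interim payment is $\theta\cdot\bar\xi-U$, which proves the first inequality. The second is Lemma 2. ∎

**Proof of Theorem 1:** Take $\bar\pi=1$, and use the segments from $(1,1)$ to the side $c=0$. Then $\ell(s)=s$, so
$$\phi(\theta)=\tfrac32\big(\theta-(\tfrac13,\tfrac13)\big).$$
The auction gives each unit to the LSE with the highest positive $v(\phi_i,\rho)$, and types with $c=0$ get zero utility. Both inequalities in Lemma 3 are therefore tight. The contracts are integrable because $x_i\le F^{-1}(c_i/\pi_i)$ and $c_i/\pi_i$ is uniform on $(0,1)$.

Finally, $\mathbb P\{v\ge1-\rho-s\}=s^2/(1-\rho)$ for $0\le s\le1-\rho$. Substituting this into $\mathbb EW(\phi)$ gives (2). ∎

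## IV. Profit in Large Markets

From now on types have a continuous positive density $q$ on a compact convex set
$$K=\{\underline\pi\le\pi\le\bar\pi,\ \underline C(\pi)\le c\le C(\pi)\}\subset\{0\le c<\pi\}.$$
Define
$$\bar v(\rho)=\max_{\theta\in K}v(\theta,\rho),\qquad\bar\rho=\max_Kc/\pi<1,\qquad\bar W=\int_0^{\bar\rho}\bar v\,d\mu.$$
Thus $\bar W$ is the welfare of an infinite market. A type is *leading* if it attains $\bar v(\rho)$ for some $\rho\in[0,\bar\rho]$. It is a *corner* if it does so throughout a nondegenerate subinterval of $(0,\bar\rho)$.

**Assumption 1.** Every leading type has $\underline C(\pi)<C(\pi)$, and one of the following holds.

1. *Cornered case:* there is a corner. We put $\gamma=2$.
2. *Curved case:* all leading penalties lie in an open subinterval of $(\underline\pi,\bar\pi)$ on which $C''$ is continuous and negative. We put $\gamma=3/2$.

A rectangle, as arises with independent values and penalties, is cornered. An ellipse is curved.

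**Theorem 4.** *Under Assumption 1 there is a constant $D\in(0,\infty)$, given in (3), such that $N^{1/\gamma}(\bar W-R_N)/D$ has the following limits.*

| | $R_N^{\rm eff}$ | $R_N^{\rm dom}$ | $R_N^{\rm Bay}$ | $R_N^{\rm pub}$ |
|---|---|---|---|---|
| cornered | $3/2$ | $3/2$ | $3/2$ | $2^{1/2}$ |
| curved | $5/3$ | see below | $2^{2/3}$ | $2^{2/3}$ |

*For $R_N^{\rm dom}$ in the curved case, every limit point lies in $[2^{2/3}+\delta_0,\ 5/3-\delta_0]$, where $\delta_0>0$ is an absolute constant.*

Since $R_M^{\rm eff}$ increases with $M$, an entry $d$ corresponds to the competition factor $((1+1/\gamma)/d)^\gamma$. This gives the table in Section I. The theorem follows from (1) and Lemmas 6–10.

### A. The Efficient Auction and Public Penalties

Define the *gap* $z=\bar v(\rho)-v(\theta,\rho)$ and the *depth* $h=C(\pi)-c$. Along segments of constant $\pi$, the virtual type is $(c-\hat h,\pi)$, where
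$$\hat h=\frac1{q(\theta)}\int_c^{C(\pi)}q(s,\pi)\,ds.$$
The ratio $\hat h/h$ is bounded and tends to 1 uniformly as $h\to0$. We call $\zeta=z+\hat h$ the *virtual gap*.

**Lemma 5.** *For $\rho\in(0,\bar\rho)$, the limit $A(\rho)=\lim_{s\downarrow0}\mathbb P\{z\le s\}/s^\gamma$ exists in $(0,\infty]$. The same limits for $z+h$ and $\zeta$ equal $A(\rho)/2$. On any bounded range of $s$, all three distribution functions are at least $A_0s^\gamma$, with $A_0>0$ independent of $\rho$.*

*In the cornered case, $A$ is finite exactly on the interiors of the corners' intervals. In the curved case, the limits are uniform in $\rho$ and $A=\frac43\bar q\sqrt{2/k}$, where $\bar q$ and $k$ are the values of $q$ and $-C''$ at the leading type.*

**Proof:** See Appendix I. ∎

Set
$$D=\Gamma(1+1/\gamma)\int_0^{\bar\rho}A(\rho)^{-1/\gamma}d\mu.\tag{3}$$

**Lemma 6.** *We have $\bar W-R_N^{\rm eff}\sim(1+1/\gamma)DN^{-1/\gamma}$ and $\bar W-R_N^{\rm pub}\sim2^{1/\gamma}DN^{-1/\gamma}$. The latter is achieved in dominant strategies.*

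**Proof:** Let $Z_{(1)}\le Z_{(2)}$ be the two smallest of $N$ independent copies of a nonnegative variable with $\mathbb P\{Z\le s\}/s^\gamma\to A$. The probabilities that they exceed $\sigma N^{-1/\gamma}$ tend to $e^{-A\sigma^\gamma}$ and $(1+A\sigma^\gamma)e^{-A\sigma^\gamma}$, read as zero if $A=\infty$.

If $\mathbb P\{Z\le s\}\ge A_0s^\gamma$ on $[0,b]$, then splitting the sample in half gives $\mathbb P\{Z_{(2)}>s\}\le2e^{-\lfloor N/2\rfloor A_0s^\gamma}$ there. By dominated convergence,
$$N^{1/\gamma}\,\mathbb E\min(Z_{(j)},b)\to\Gamma(j+1/\gamma)A^{-1/\gamma},\qquad j=1,2.\tag{4}$$
The left side is bounded in terms of $A_0$ and $\gamma$ alone, so we may integrate (4) over $\rho$.

The first claim now follows from $\bar W-R_N^{\rm eff}=\int_0^{\bar\rho}\mathbb E\min(z_{(2)},\bar v)\,d\mu$. For the second, Lemma 3 gives
$$\bar W-R_N^{\rm pub}\ge\bar W-\mathbb EW(\phi)=\int_0^{\bar\rho}\mathbb E\min(\zeta_{(1)},\bar v)\,d\mu\sim2^{1/\gamma}DN^{-1/\gamma}.\tag{5}$$

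Conversely, give each unit $\rho<\bar\rho$ to the LSE with the smallest $z+h$. This rule is monotone in $c_i$. Myerson's payments implement it in dominant strategies, with zero utility at $c_i=\underline C(\pi_i)$. By Lemma 3, its profit is $\bar W$ minus the expected integral of the winner's $\zeta$.

Fix $\delta>0$. The winner has $\zeta\le(1+\delta)(z+h)$ unless its $z+h$ exceeds a positive constant, an event of exponentially small probability. Applying (4) to $z+h$ and letting $\delta\to0$ completes the proof. ∎

### B. Private Penalties at a Corner

**Lemma 7.** *In the cornered case, $\liminf\sqrt N(\bar W-R_N^{\rm Bay})\ge\frac32D$.*

**Proof:** We apply the argument of Theorem 1 in shrinking neighborhoods of the corners. See Appendix II. ∎

### C. Private Penalties on a Curved Frontier

**Lemma 8.** *In the curved case, $\limsup N^{2/3}(\bar W-R_N^{\rm Bay})\le2^{2/3}D$.*

**Proof:** We allocate by virtual gaps and then withhold a small share of each allocation, chosen so that what remains is exactly the gradient of a convex utility. The withheld units are sold to a small second group of LSEs. See Appendix III. ∎

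### D. Dominant Strategies

**Lemma 9.** *In the curved case, $\liminf N^{2/3}(\bar W-R_N^{\rm dom})\ge(2^{2/3}+\delta_1)D$ for an absolute constant $\delta_1>0$.*

**Proof:** We exhibit a configuration of three LSEs on which allocation by virtual gaps violates monotonicity. It occurs at a positive fraction of places along the frontier. See Appendix IV. ∎

**Lemma 10.** *In the curved case, $\limsup N^{2/3}(\bar W-R_N^{\rm dom})\le(5/3-\delta_2)D$ for an absolute constant $\delta_2>0$.*

**Proof:** We divide the units into narrow bands and slightly favor selling each band whole. See Appendix V. ∎

## V. Numerical Example

Take the prior of Theorem 1 and, as in [1], Weibull generation with shape parameter 2. Then $\int\bar F^j=\mathbb E[w]/\sqrt j$. Put $\kappa_j=1/((2j+1)\sqrt{j+1})$. In units of $\bar\pi\,\mathbb E[w]$, binomial expansion gives
$$R_N^{\rm Bay}=\sum_{j=1}^N(-1)^{j+1}\binom Nj\Big(\frac49\Big)^j\kappa_j,\qquad R_N^{\rm eff}=\sum_{j=2}^N(-1)^j(j-1)\binom Nj\kappa_j.$$

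| $N$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| efficient auction | 0 | 0.115 | 0.204 | 0.270 | 0.323 |
| with the phantom bid | 0.105 | 0.187 | 0.252 | 0.305 | 0.349 |

The phantom bid raises profit by about 62% with two LSEs and by about 8% with five.

## VI. Conclusion

Under Assumption 1, the worth of knowing the shortfall penalties in a large market depends on the shape of the type space. At a corner, this knowledge is worth one eighth more LSEs, and without it no mechanism improves on the efficient auction to leading order. On a curved frontier, a Bayesian mechanism elicits the penalties at negligible cost, whereas dominant strategies cost a positive fraction of the market.

We have not determined the dominant strategy constant in the curved case. Nor have we treated frontiers that are neither cornered nor curved.

## Appendix I: Proof of Lemma 5

Write $z=h+G_\rho(\pi)$, where $G_\rho(\pi)=\bar v(\rho)-C(\pi)+\pi\rho$ is convex and nonnegative. Both $z+h$ and $\zeta$ lie between $z$ and a fixed multiple of $z$. Lower bounds and infinite limits for $z$ therefore carry over to them.

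*Cornered case.* Let $\theta^*$ attain $\bar v(\rho)$, and consider the cap $\{\theta\in K:z\le s\}$. By convexity, its dilation by $1/s$ about $\theta^*$ grows as $s$ decreases. For $s$ above a constant independent of $\rho$, the cap is all of $K$. This proves the uniform bound $A_0s^2$.

Up to a null set, the dilated caps increase to the part of the tangent cone at $\theta^*$ where $v(e,\rho)\ge-1$. That part has finite area exactly when $v(e,\rho)<0$ for every nonzero $e$ in the cone. Equivalently, $\theta^*$ is a maximizer for all $\rho'$ near $\rho$. In that case the caps shrink to $\theta^*$, and $A$ is $q(\theta^*)$ times the area. Otherwise $A=\infty$.

*Curved case.* The leading penalty $\pi_\rho$ solves $C'(\pi_\rho)=\rho$. Uniformly in $\rho$, we have $G_\rho(\pi)\sim\frac k2(\pi-\pi_\rho)^2$ as $\pi\to\pi_\rho$. The cap therefore has area asymptotic to $\frac43s\sqrt{2s/k}$. This gives both $A$ and the uniform bound. For later use, note that $\bar v'=-\pi_\rho$ and $\bar v''=1/k$.

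*The factor one half.* When $A$ is finite, small caps do not meet the graph of $\underline C$, by Assumption 1. For $\alpha\ge0$, the set $\{z+\alpha h\le s\}=\{(1+\alpha)h\le s-G_\rho(\pi)\}$ then has $1/(1+\alpha)$ times the area of the cap. Taking $\alpha=1$ handles $z+h$. Taking $\alpha$ arbitrarily close to 1 handles $\zeta$. ∎

## Appendix II: Proof of Lemma 7

The corners' open intervals are disjoint, so there are countably many corners. Fix finitely many of them, $\theta^j$, with open intervals $I_j$, and fix $M>0$. Partition the part of $K$ within distance $M/\sqrt N$ of $\theta^j$ into segments issuing from $\theta^j$. On this part,
$$\phi(\theta)=\theta+\alpha(\theta)(\theta-\theta^j),\qquad\alpha(\theta)=\int_0^1s\,\frac{q(\theta^j+s(\theta-\theta^j))}{q(\theta)}\,ds.$$
As $N\to\infty$, $\alpha\to1/2$ uniformly. For large $N$ we have $|\phi(\theta)-\theta|\le M/\sqrt N$, and virtual types satisfy $c<\pi$.

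For $\rho>\bar\rho$ we have $v(\phi_i,\rho)\le2M/\sqrt N-\underline\pi(\rho-\bar\rho)$, so these units contribute $O(1/N)$ to $W(\phi)$. Lemma 3 gives
$$\sqrt N(\bar W-R_N^{\rm Bay})\ge\int_0^{\bar\rho}\sqrt N\,\mathbb E\min\big(\bar v,\min_iz(\phi_i,\rho)\big)\,d\mu-o(1).$$
The integrand is at least $-2M$, so Fatou's lemma applies.

If $\rho$ lies outside the closures of the chosen $I_j$, then every $z(\theta^j,\rho)$ is positive. The integrand is then nonnegative for large $N$.

If $\rho\in I_j$, there is $\beta_\rho>0$ with $z(\theta,\rho)\ge\beta_\rho|\theta-\theta^j|$ on $K$. On the ball around $\theta^j$ we have $z(\phi(\theta),\rho)=(1+\alpha)z(\theta,\rho)$. On the other balls, $z(\phi(\theta),\rho)$ stays bounded below by a positive constant. Hence, for $\sigma<\beta_\rho M$,
$$N\,\mathbb P\{z(\phi(\theta),\rho)\le\sigma/\sqrt N\}\to A(\rho)(2\sigma/3)^2.$$
The lower limit of the integrand is thus at least $\int_0^{\beta_\rho M}e^{-A(\rho)(2\sigma/3)^2}d\sigma$. As $M\to\infty$, this increases to $\frac32\Gamma(3/2)A(\rho)^{-1/2}$. Let $M\to\infty$ and then exhaust the corners. Monotone convergence gives $\frac32D$. ∎

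## Appendix III: Proof of Lemma 8

Fix $\nu\in(0,1)$. Set aside $\lceil\nu N\rceil$ LSEs as a second group. Let the first group consist of the other $n$, and put $\epsilon=n^{-1/3}$.

*Step 1: a tentative allocation.* Offer each unit $\rho<\bar\rho$ to the LSE of the first group with the smallest $\zeta$, breaking ties at random.

Let $P$ be the open interval of penalties with $0<C'(\pi)<\bar\rho$. For $\pi\in P$, write $h=\epsilon^2\eta$ and $\rho=C'(\pi)+\epsilon\sigma$. Since $\bar v''=1/k$,
$$\zeta=\epsilon^2\big(2\eta+\sigma^2/(2k)+o(1)\big).$$
Let $\omega_n$ be $m(\rho)$ times the probability that this type is offered unit $\rho$. By Lemma 5,
$$\omega_n\to\omega(\pi,\eta,\sigma)=m\exp\Big(-\frac A2\big(2\eta+\sigma^2/(2k)\big)^{3/2}\Big)$$
uniformly on compact subsets of $P\times[0,\infty)\times\mathbb R$. In the limit, $m$, $A$ and $k$ are evaluated at the unit $C'(\pi)$.

The region $\{\eta\ge0,\ 2\eta+\sigma^2/(2k)\le s\}$ has area $(k/\bar q)\frac A2s^{3/2}$. Hence $\iint\omega\,d\sigma\,d\eta=mk/\bar q$, and
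$$\int_P\bar q\iint\omega\,d\sigma\,d\eta\,d\pi=\int_Pm(C'(\pi))\,|C''(\pi)|\,d\pi=\mu(0,\bar\rho).\tag{6}$$

*Step 2: a convex utility.* Fix $M>0$, $\delta\in(0,1)$, and compact intervals $P_0,P_1\subset P$ with $P_0$ in the interior of $P_1$.

In the formula for $\omega$, replace $m,A,k$ by close smooth approximations on $P_1$. Replace $\eta$ by $\eta+2\delta'$ for a small $\delta'>0$, and multiply by $1-\delta/2$. The resulting function $\chi$ is smooth for $\eta\ge-\delta'$, positive and even in $\sigma$. It satisfies $\chi_\eta<0$ and
$$(1-\delta)\omega<\chi<\omega\quad\text{on }P_1\times[0,M]\times[-M,M].$$

Choose a smooth $d:P_1\to[-\delta',M]$ that equals $M$ on $P_0$ and is negative near the ends of $P_1$. Define
$$u(\pi,\eta)=\int_\eta^{d(\pi)}\int_{-M}^M\chi(\pi,\eta',\sigma)\,d\sigma\,d\eta'.$$
Call a type *active* if $\pi\in P_1$ and $\eta<d(\pi)$. Let $U=\epsilon^3u$ for active types and $U=0$ for the others.

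Along a straight line in the $(c,\pi)$ plane, $\ddot\eta=-k\dot\pi^2/\epsilon^2$. The second derivative of $u$ along the line is therefore
$$u_{\eta\eta}\dot\eta^2+2u_{\eta\pi}\dot\eta\dot\pi+\big(u_{\pi\pi}-ku_\eta/\epsilon^2\big)\dot\pi^2.$$
On $P_1\times[0,M+1]$, the functions $u_{\eta\eta}$, $-u_\eta$ and $k$ have positive lower bounds, and the other derivatives are bounded. The form is thus nonnegative for small $\epsilon$.

Near the closure of the active set, $U=\epsilon^3\max(u,0)$. Elsewhere $U$ is locally zero. So $U$ is locally convex, and hence convex on $K$.

*Step 3: exact implementation.* For an active type and $|\sigma|\le M$, put
$$\hat\chi=\chi-\frac{3\epsilon\sigma}{2M^3}\,u_\pi.$$
For large $n$ we have $0\le\hat\chi\le\omega_n$. Draw one uniform random number in $[0,1]$. An active LSE keeps an offered unit with $|\sigma|\le M$ if this number is at most $\hat\chi/\omega_n$. No other offer is kept.

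Since $\chi$ is even in $\sigma$, the interim contract and shortfall of an active type are
$$X=\epsilon\int\hat\chi\,d\sigma=-\epsilon u_\eta=U_c,$$
$$Y=\epsilon\int\big(C'(\pi)+\epsilon\sigma\big)\hat\chi\,d\sigma=C'(\pi)X-\epsilon^3u_\pi=-U_\pi.$$
An inactive type receives nothing, and zero is a subgradient of $U$ there.

Charge an active report $c-U/X$ per contracted unit, and compensate its shortfall at the reported $\pi$. Interim utility is then $U\ge0$, and the interim allocation is a subgradient of $U$. Truthful reporting is therefore optimal.

Sell the remaining units in $(0,\bar\rho)$ to the second group by the efficient auction. That group's reports do not affect which units remain, so it is truthful as well.

*Step 4: profit.* For large $n$, $U$ vanishes at $c=\underline C(\pi)$. By the equality case of Lemma 3, the first group pays the expected integral of $\bar v-\zeta_{(1)}$ over the kept units.

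By the uniform bound in (4), each remaining unit earns at least $\bar v-L(\nu N)^{-2/3}$ in expectation, where $L$ depends only on the prior. Hence
$$\bar W-\text{profit}\le(2^{2/3}D+o(1))\,n^{-2/3}+L(\nu N)^{-2/3}\big(\mu(0,\bar\rho)-n\,\mathbb EX\big).$$
Since $dc=-\epsilon^2d\eta$ at fixed $\pi$ and $n\epsilon^3=1$,
$$\liminf n\,\mathbb EX\ge(1-\delta)\int_{P_0}\bar q\int_0^M\int_{-M}^M\omega\,d\sigma\,d\eta\,d\pi.$$
By (6), the right side tends to $\mu(0,\bar\rho)$ as $\delta\to0$, $M\to\infty$ and $P_0\uparrow P$. Therefore
$$\limsup N^{2/3}(\bar W-R_N^{\rm Bay})\le2^{2/3}D(1-\nu)^{-2/3}.$$
Letting $\nu\to0$ completes the proof. ∎

## Appendix IV: Proof of Lemma 9

*Local coordinates.* Fix a compact interval $I\subset(0,\bar\rho)$ that carries at least half of the integral in (3). For $\rho_0\in I$, with leading type $\theta_0=(c_0,\pi_0)$, put $\epsilon=(\frac34A(\rho_0)N)^{-1/3}$. Give types coordinates $(a,\eta)$ and units a coordinate $s$ by
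$$\pi=\pi_0-\epsilon a\sqrt{2/k},\qquad z(\theta,\rho_0)=\epsilon^2(\eta+a^2),\qquad\rho=\rho_0+\epsilon s\sqrt{2k}.$$
Then, exactly,
$$v(\theta_0,\rho)-v(\theta,\rho)=\epsilon^2(\eta+a^2-2as).\tag{7}$$
On bounded coordinate sets, uniformly in $\rho_0$,
$$h=\epsilon^2(\eta+o(1)),\qquad\zeta=\epsilon^2\big(2\eta+(s-a)^2+o(1)\big).$$
On such sets a type has density $(1+o(1))/N$ in the new coordinates, on a region $\eta\ge o(1)$. So the sample converges in total variation on bounded sets, uniformly in $\rho_0$, to a unit Poisson process on $\{\eta\ge0\}$.

Suppose that $I$ is tiled by consecutive blocks of a fixed $s$-length, each with its own $\rho_0$ and $\epsilon$. A Riemann sum gives, for large $N$,
$$\sum_{\rm blocks}\epsilon^2\mu(\text{block})\ge\tfrac12DN^{-2/3}.\tag{8}$$

*A stronger upper bound.* Use blocks $|s|\le5.5$. Give each the *window* of types $\{|a|\le5,\ \eta\le6\}$. The windows are disjoint for large $N$. Fix a small absolute constant $\delta$.

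In each window, let $Q$ be the set of types whose coordinates are within $\delta$ of $(2,2)$. Let $g$ be the vector in the $(c,\pi)$ plane from the type with coordinates $(2,2)$ to the type with coordinates $(0,5)$. By (7), $v(g,\rho)=\epsilon^2(1-4s)$, and translation by $g$ maps $(a,\eta)$ to $(a-2,\eta+4a-5)$.

Let $E_i$ be the event that exactly two LSEs other than $i$ lie in the window, one within $\delta$ of $(-3,0)$ and one within $\delta$ of $(3,0)$. We call them the *neighbors*. Define
$$b_i=\frac18\sum_{\rm blocks}\mathbf 1_{E_i}\,\frac{\bar q}{q(\theta_i)}\big(\mathbf 1_{Q+g}(\theta_i)-\mathbf 1_Q(\theta_i)\big)\,g.$$
In a dominant strategy mechanism, adding the two incentive constraints between $\theta$ and $\theta+g$ gives
$$g\cdot\big(\xi_i(\theta+g,\theta_{-i})-\xi_i(\theta,\theta_{-i})\big)\ge0.$$
The event $E_i$ depends only on $\theta_{-i}$. Integrating over $\theta\in Q$ therefore shows that $\mathbb E[b_i\cdot\xi_i]\ge0$. With $\phi(\theta)=(c-\hat h,\pi)$, Lemmas 2 and 3 give, for large $N$,
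$$R_N^{\rm dom}\le\mathbb E\,W(\phi+b).\tag{9}$$

*The effect of $b$.* Suppose that $E_i$ holds. Consider the advantage of LSE $i$ in virtual value over the better neighbor, divided by $\epsilon^2$. Let $\tau=0$ before the perturbation and $\tau=1/8$ after it. On $|s|\le1$, up to an error $O(\delta)+o(1)$, the advantage is
$$\begin{cases}-(1-\tau)-4\tau s-6|s|&\text{if }\theta_i\in Q+g,\\ (1-\tau)+4(1+\tau)s-6|s|&\text{if }\theta_i\in Q.\end{cases}$$
The exact advantage is a minimum of two affine functions of $\rho$, so it is concave. In both cases it is negative at $s=\pm1$ and larger at $s=0$. It is therefore negative for all $|s|\ge1$. In the first case it is negative everywhere.

In the second case, the integral of its positive part is, up to the same error,
$$\frac{(1-\tau)^2}2\Big(\frac1{2-4\tau}+\frac1{10+4\tau}\Big).$$
This falls from $3/10$ at $\tau=0$ to $7/24$ at $\tau=1/8$, a drop of $1/120$.

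No other LSE interferes on $|s|\le1$. There the better neighbor has $\zeta\le(9+O(\delta)+o(1))\epsilon^2$, and hence a positive virtual value. Every type outside the window has $\zeta\ge11\epsilon^2$. For $|a|>5$ this follows from the convexity of $G_\rho$. For $|a|\le5$ and $\eta>6$ it follows from $\zeta\ge h+\hat h$. Finally, an LSE perturbed in another block is beaten here by one of its own neighbors, which are unperturbed and lie outside this window.

The changes in $W$ thus add over blocks, and none is positive. For small $\delta$, a block lowers $W$ by at least an absolute constant times $\epsilon^2\mu(\text{block})$ whenever its window holds exactly two neighbors and one LSE in $Q$. By the Poisson limit, the probability of this event tends to a positive absolute constant. Combining (5), (8) and (9) proves the lemma. ∎

## Appendix V: Proof of Lemma 10

We use the coordinates of Appendix IV and tile $I$ by bands $0\le s\le T$. The absolute constants $T$ and $\tau$ are chosen below. Units outside the bands are sold by the efficient auction.

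*The mechanism.* In each band, assign every unit so as to maximize reported welfare plus a bonus. The bonus is $\tau\epsilon^2\mu(\text{band})$ if one LSE receives the whole band, and zero otherwise. Use Clarke payments for this objective, so that each LSE's utility is the amount by which its presence raises the maximum. Values are additive across bands, so this is a dominant strategy mechanism.

With $\tau=0$, it differs from the efficient auction only when a second-highest value in the band is negative. That event has exponentially small probability.

Let $e\ge0$ be the least welfare loss from selling the band to a single LSE, in units of $\epsilon^2\mu(\text{band})$. Let $e^{-i}$ be the same quantity without LSE $i$. The bonus raises the maximum by $(\tau-e)^+$ and lowers welfare by $e\mathbf 1\{e<\tau\}$. It therefore changes profit by
$$\sum_i\big[(\tau-e^{-i})^+-(\tau-e)^+\big]-e\mathbf 1\{e<\tau\}\ \ge\ \tau\big[J-(V+1)\mathbf 1\{0<e<\tau\}\big],\tag{10}$$
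where
$$J=\sum_i\big(\mathbf 1\{e^{-i}=0\}-\mathbf 1\{e=0\}\big),\qquad V=\#\{i:e^{-i}\ne e\}.$$

*Passing to the Poisson limit.* Put $Z=\eta+a^2$. Since $G_{\rho_0}$ grows at least quadratically on $[\underline\pi,\bar\pi]$, $Z$ is at least a positive constant times $a^2$. Hence $|2as|\le Z/2+L$ on the band, for some constant $L$.

By (7), an LSE with $Z>3Z_{(2)}+4L$ is beaten throughout the band by two others. It affects neither $e$ nor any $e^{-i}$.

By Lemma 5, $\mathbb P\{Z_{(2)}>t\}$ decays exponentially in $t^{3/2}$. The number of LSEs with $Z\le t$ is binomial with mean $O(t^{3/2})$. Both bounds are uniform in $N$ and $\rho_0$. Summing over the integer part of $Z_{(2)}$ and using the Cauchy–Schwarz inequality shows that $\mathbb EV^2$ is uniformly bounded. Also $|J|\le V$.

The density of $\mu$ is constant on the band up to a factor $1+o(1)$. Replacing it by a constant changes $e$ by such a factor and leaves $J$ unchanged. We may also replace $V$ in (10) by the larger number $V'$ of LSEs with $Z\le3Z_{(2)}+4L$ that are not beaten throughout the band by two others. This number does not depend on $\mu$ or on $L$, and it obeys the same moment bound.

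Total variation convergence on bounded sets now shows that $\mathbb EJ$ and $\mathbb P\{e=0\}$ converge, uniformly in $\rho_0$, to their Poisson counterparts. Call these $\bar J(T)$ and $p(T)$. Likewise, the upper limit of $\mathbb E[(V'+1)\mathbf 1\{0<e<\tau\}]$ is at most the Poisson expectation of $(V'+1)\mathbf 1\{0<e<2\tau\}$. That expectation tends to zero with $\tau$.

*Choosing the band length.* We have $p(T)\to1$ as $T\to0$, because the best point at $s=0$ is almost surely unique. We also have $p(1)<1$, because with positive probability distinct points near $(0,0)$ and $(1,0)$ win the two ends of the band.

Fix a band with $T=1$ in the coordinates for $N$ LSEs. Let $p_n$ be the probability that $e=0$ when only $n$ LSEs are present. By symmetry, the expectation of $J$ with $n$ LSEs is exactly $n(p_{n-1}-p_n)$.

When $n/N\to\lambda>0$, the limiting process has intensity $\lambda$. The scaling $(a,\eta,s)\mapsto(\lambda^{1/3}a,\lambda^{2/3}\eta,\lambda^{1/3}s)$ turns it into a unit process with a band of length $\lambda^{1/3}$. Fix $\lambda_0\in(0,1)$ and sum $p_{n-1}-p_n$ over $\lambda_0N<n\le N$. Bounded convergence gives
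$$p(\lambda_0^{1/3})-p(1)=\int_{\lambda_0}^1\bar J(\lambda^{1/3})\,\frac{d\lambda}\lambda.$$
The left side is positive for small $\lambda_0$. Hence $\bar J(T)>0$ for some $T$.

Fix this $T$, and choose $\tau$ so small that the expectation of the right side of (10) is at least $\tau\bar J(T)/2$ for large $N$. Both constants depend only on the unit Poisson process. By (8), the mechanism earns at least
$$R_N^{\rm eff}+\big(\tfrac14\tau\bar J(T)-o(1)\big)DN^{-2/3}.$$
Lemma 6 completes the proof. ∎
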